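# A Short Analysis of the Lepskii Principle for Distributed Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's algorithm Lep-AdaDKRR selects the regularization parameter of distributed kernel ridge regression without exchanging samples. It was stated to attain the optimal learning rates, in expectation, in both the $L^2$ and the RKHS norm. We give a short proof of these rates that imports only the matrix Bernstein inequality. The statement as printed turns out to be false in some degenerate cases. We therefore add three hypotheses and show by examples that none of them can be deleted. The rates, the ranges of the exponents, the noise condition and the condition on the local sample sizes are unchanged.

## 1 Introduction

When data are held by agents who cannot pool them, a natural way to learn is to average locally trained estimates. Distributed kernel ridge regression (DKRR) does this and retains the optimal rates of kernel ridge regression [2, 12]. Its regularization parameter, however, must suit the whole sample, which no agent sees.

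A protocol that exchanges only coefficients in a common basis was combined with cross-validation in [7]. An alternative to cross-validation is the Lepskii principle [4], which was brought to kernel methods in [3] and made adaptive to several norms in [1]. Lin [6] proposed a version that compares only neighboring estimates. In [5] he joined it to the protocol of [7] and obtained Lep-AdaDKRR. Wang, Chen and Wang [11] later analyzed a neighboring rule for random features on one machine, with logarithmic losses. We know of no analysis of Lep-AdaDKRR other than that of [5], which uses eleven lemmas and seven propositions, including the known rate of DKRR for a fixed parameter.

This paper gives a shorter analysis, based on two observations. First, the approximation performed by an agent is one linear map, independent of the regularization parameter. The transmitted differences therefore telescope, and the approximation error is paid at two endpoints only. Second, one noise bound, expressed through the empirical effective dimension, holds for all parameters at once. After that the argument is deterministic.

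We do not prove Theorem 1 of [5] word for word, because it is false. Section 3 states a corrected theorem, and Section 4.6 gives the counterexamples.

## 2 Adaptive DKRR with Lepskii Principle

### 2.1 DKRR and parameter selection

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with RKHS $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. We write $\|\cdot\|$ for the norm of $\mathcal H_K$ and for operator norms, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$.

Agent $j\in\{1,\dots,m\}$ holds a set $D_j$ of $n_j$ samples. All $N=\sum_jn_j$ samples are drawn independently from a law $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Put $w_j=n_j/N$ and
$$T=\int K_x\otimes K_x\,d\rho_X,\qquad T_j=\frac1{n_j}\sum_{(x,y)\in D_j}K_x\otimes K_x .$$
The effective dimensions are $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$ and $\mathcal N_j(\lambda)=\operatorname{Tr}[T_j(T_j+\lambda)^{-1}]$.

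Fix $b\ge1$ and let $\lambda_k=1/(bk)$ for $k\ge1$. The local ridge estimates and their average are
$$f_{j,k}=(T_j+\lambda_k)^{-1}\frac1{n_j}\sum_{(x,y)\in D_j}yK_x,\qquad \bar f_k=\sum_jw_jf_{j,k}.$$
The rule for choosing $k$ uses the constants of the following noise condition.

**Assumption 1.** There are $M,\gamma>0$ such that $\epsilon=y-f_\rho(x)$ satisfies, for every $x$,
$$E\big[e^{|\epsilon|/M}-|\epsilon|/M-1\mid x\big]\le\gamma^2/(2M^2).$$

### 2.2 The algorithm

The constants are those of [5]:
$$C_1^*=\max\Big\{\frac{\kappa^2+1}3,\,2\sqrt{\kappa^2+1}\Big\},\qquad C_{LP}=4b^2\big(1+576\,\Gamma(5)(\kappa M+\gamma)^2(4+\sqrt2)^2\big),$$
$$K^*=\min_j\Big\lfloor\frac{n_j}{16b(C_1^*)^2\log^3(16n_j)}\Big\rfloor,\qquad \mu_j=\frac{48bC_1^*\log(1+8\kappa n_j)}{n_j}.$$
We read $K^*$ as $1$ if the formula gives $0$.

* *Step 1 (centers).* Draw $L\ge\max_jn_j$ points $\xi_\ell$ from a law $\nu$, independently of each other and of the data. Let $\mathcal B=\operatorname{span}\{K_{\xi_\ell}\}$.

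* *Step 2 (local approximation).* Agent $j$ computes $H_j(f_{j,k}-f_{j,k-1})$ and $W_{j,k}$, where
$$H_jg=\arg\min_{f\in\mathcal B}\big\{\|T_j^{1/2}(f-g)\|^2+\mu_j\|f\|^2\big\},$$
$$W_{j,k}=\frac1{n_j\sqrt{\lambda_k}}+\Big(1+\frac1{\sqrt{n_j\lambda_k}}\Big)\sqrt{\frac{\max\{\mathcal N_j(\lambda_k),\theta\}}{n_j}} .$$

* *Step 3 (global approximation).* These are averaged. Since $H_j$ is linear, the results are $F_k-F_{k-1}$ and $\overline W_k$, where
$$F_k=\sum_jw_jH_jf_{j,k},\qquad \overline W_k=\sum_jw_j^2W_{j,k}^2 .$$

* *Step 4 (selection).* Let $k_j^*$ be the largest $k\in\{2,\dots,K^*\}$ such that
$$\|(T_j+\lambda_k)^{1/2}(F_k-F_{k-1})\|^2\ge C_{LP}\lambda_{k-1}^2\overline W_k.\tag{1}$$
If there is none, $k_j^*$ is a *default* index, either $K^*$ or $1$.

* *Step 5 (output).* Return $\hat f=\sum_jw_j\bar f_{k_j^*}$.

The algorithm of [5] is the case of uniform $\nu$, $\theta=1$ and default $K^*$.

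## 3 Theoretical Verifications

The remaining assumptions are also those of [5]. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$.

**Assumption 2.** $f_\rho=L_K^rh_\rho$ for some $h_\rho\in L^2_{\rho_X}$.

**Assumption 3.** $\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.

For $r\ge1/2$, Assumption 2 identifies $f_\rho$ with $T^{r-1/2}u\in\mathcal H_K$, where $u\in\overline{\operatorname{ran}T}$ and $\|u\|\le\|h_\rho\|_\rho$. Put
$$k_0=\min\{K^*,\lfloor N^{1/(2r+s)}\rfloor\},\qquad\lambda_0=\lambda_{k_0}.$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\frac12\le r\le1$ and $0\le s\le1$. Take $\theta=1$; if $s>0$, the choice $\theta=\log N$ is also allowed. Suppose that, for some $\bar C_0>0$,*
$$n_j\ge\bar C_0N^{1/(2r+s)}\log^3N\qquad(j=1,\dots,m),\tag{2}$$
*and that*

* **(A)** *$n_j\rho_X\le L\nu$ as measures, for every $j$;*
* **(B)** *the default is $1$, or $\|f_\rho\|_\rho\ge N^{-r/(2r+s)}\log^2N$.*

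*Then*
$$E\|\hat f-f_\rho\|_\rho^2\le CN^{-2r/(2r+s)}.\tag{3}$$
*If in addition*

* **(C)** *$r=\frac12$, or $\max\{\theta,\mathcal N(\lambda_0)\}\ge\log N$,*

*then*
$$E\|\hat f-f_\rho\|^2\le CN^{-(2r-1)/(2r+s)}.\tag{4}$$
*The constant $C$ depends only on $M,\gamma,\kappa,\|h_\rho\|_\rho,r,s,b,C_0,\bar C_0$. For $s=0$, (4) holds without (C) if $C$ may also depend on the least positive eigenvalue of $T$.*

Theorem 1 of [5] asserts (3) and (4) without (A)–(C). The added hypotheses have the following meaning.

Condition (A) ties the centers to the inputs. When $\rho_X=\nu$, it is exactly the requirement $L\ge\max_jn_j$. The proof in [5] implicitly uses $\rho_X=\nu$ when it compares the empirical operator of the centers with $T$.

Conditions (B) and (C) can be met in two ways.

* *With the algorithm exactly as printed.* Condition (B) holds for large $N$ for every fixed $f_\rho\ne0$. Condition (C) holds for large $N$ whenever $\mathcal N(\lambda)/\log(1/\lambda)\to\infty$ as $\lambda\to0$. This includes the standard case $\mathcal N(\lambda)\asymp\lambda^{-s}$ with $s>0$.
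* *With no further condition on $f_\rho$ or the spectrum.* For $s>0$, take default $1$ and $\theta=\log N$. Neither choice uses $r$ or $s$, and no logarithm enters the rates.

The default $1$ is also used in [11], where the whole threshold carries a logarithmic factor.

**Remark 1.** Examples 1 and 2 in Section 4.6 satisfy all the hypotheses of [5, Theorem 1] and violate its conclusion. They correspond to two gaps in the proof of Proposition 3 there. That proof uses (1) at $k_j^*$ even when the default was taken. It also applies, at the random index $k_j^*$, an expectation bound obtained for a fixed index.

## 4 Proofs

As in [5, 6], we distinguish under-estimated agents ($k_j^*\ge k_0$) from over-estimated agents ($k_j^*<k_0$). As in [1], we handle both norms through
$$\|f\|_\lambda^2=\|(T+\lambda)^{1/2}f\|^2=\|f\|_\rho^2+\lambda\|f\|^2 .$$
The letters $C,c$ denote positive constants with the dependence stated in Theorem 1.

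Comparing $f_{j,k}$ with $0$ in the ridge objective gives $\lambda_k\|f_{j,k}\|^2\le n_j^{-1}\sum_{D_j}y^2$. Since $K^*\le N$, convexity gives $\|\bar f_k\|^2\le b\sum_j\sum_{D_j}y^2$ for $k\le K^*$. Hence
$$E\max_{k\le K^*}\|\bar f_k-f_\rho\|^4\le CN^2.\tag{5}$$
This proves the theorem for bounded $N$, so **from now on $N$ is large**.

By (2), $n_j\ge N^{1/3}$ and $K^*\ge cN^{1/(2r+s)}$. The definitions then give, for all $j$ and $k\le K^*$,
$$n_j\lambda_k\ge(\kappa^2+1)\log^3N,\qquad \mu_j\le\frac{C\lambda_k}{\log^2N},\qquad \lambda_0\asymp N^{-1/(2r+s)}.\tag{6}$$
Define
$$d_k=\sum_jw_j\mathcal N_j(\lambda_k),\qquad \Delta_k^2=\max\{d_k,\log N\}/N .$$
Since $n_j\lambda_k\ge1$ and $1\le\theta\le\log N$,
$$\max\{d_k,\theta\}\le N\overline W_k\le9(d_k+\theta)\le18N\Delta_k^2.\tag{7}$$

### 4.1 Operator perturbation and operator representation

We use the matrix Bernstein inequality in the following form [10, Theorem 7.7.1]. Let $X_i$ be independent centered Hermitian matrices with $\|X_i\|\le R$ and $\sum_iEX_i^2\preceq V$, and put $v=\|V\|$. For $\eta\ge\sqrt v+R/3$,
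$$P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\eta\Big)\le\frac{4\operatorname{Tr}V}{v}\exp\Big(\frac{-\eta^2/2}{v+R\eta/3}\Big).$$

**Lemma 1.** *Let $Z$ be a finite sum of independent positive operators of norm at most $u$, with trace-class mean $Z_0$. For $t>0$ and $0<\eta\le1$,*
$$P\big(\|(Z_0+t)^{-1/2}(Z-Z_0)(Z_0+t)^{-1/2}\|>\eta\big)\le8(1+\operatorname{Tr}Z_0/t)\,e^{-\eta^2t/(3u)}.$$

*Proof.* Put $v=u/t$. The bound is trivial unless $v\le\eta^2/4$. The centered, normalized summands have norm at most $v$, and their total variance is at most $vZ_0(Z_0+t)^{-1}$. Raise the top eigenvalue of this operator to $v$ to obtain $V$, and apply the inequality above with both signs. In infinite dimension, compress to the first $p$ vectors of an eigenbasis of $Z_0$ and let $p\to\infty$. ∎

Let $P_{\mathcal B}$ be the orthogonal projection onto $\mathcal B$.

**Lemma 2.** *There is an event $\Omega$, determined by the inputs and centers and of probability at least $1-CN^{-4}$, on which, for all $j$ and $k\le K^*$,*
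$$\tfrac12(T+\lambda_k)\preceq T_j+\lambda_k\preceq\tfrac32(T+\lambda_k),\tag{8}$$
$$\|(I-P_{\mathcal B})(T_j+\mu_j)^{1/2}\|^2\le25\mu_j,\tag{9}$$
$$\tfrac13(\mathcal N(\lambda_k)-1)\le d_k\le3\mathcal N(\lambda_k)+1.\tag{10}$$

*Proof.* Let $\tilde T=L^{-1}\sum_\ell\frac{d\rho_X}{d\nu}(\xi_\ell)\,K_{\xi_\ell}\otimes K_{\xi_\ell}$. By (A), Lemma 1 applies to both $T_j$ and $\tilde T$, with $Z_0=T$ and $u=\kappa^2/n_j$. Take $\eta=\frac12$ and $t=12\mu_j$. Since $48C_1^*\ge16\kappa^2$, each failure probability is at most
$$Cn_j(1+8\kappa n_j)^{-16}\le CN^{-5}.$$
Outside these failures, both $T_j+t$ and $\tilde T+t$ lie between $\frac12(T+t)$ and $\frac32(T+t)$. This gives (8), because $\lambda_k\ge t$. It also gives $T_j+\mu_j\preceq3\tilde T+25\mu_j$, and (9) follows because $\tilde T(I-P_{\mathcal B})=0$.

Next, let $Y_k=N^{-1}\sum_x\|(T+\lambda_k)^{-1/2}K_x\|^2$, summed over all inputs. By (8), $\frac23Y_k\le d_k\le2Y_k$. The mean of $Y_k$ is $\mathcal N(\lambda_k)$, and its summands are at most $\log^{-3}N$ by (6). Lemma 1 in dimension one, with $t=1$ and $\eta=\frac12$, now gives (10) with failure probability at most $CN^{-5}$. Take a union bound over $j$ and over $k$. ∎

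The next lemma contains all that we need about the local approximation. The use of a bound like (9) for this purpose comes from [8].

**Lemma 3.** *On $\Omega$, for every $\lambda\ge\mu_j$,*
$$\|(T_j+\lambda)^{1/2}(I-H_j)(T_j+\lambda)^{1/2}\|\le26\lambda .$$
*Consequently $\|(T_j+\lambda)^{1/2}U(T_j+\lambda)^{-1/2}\|\le27$ for $U=H_j$ and for $U=I-H_j$.*

*Proof.* Put $A=T_j+\mu_j$, and let $\Pi$ be the orthogonal projection onto $A^{1/2}\mathcal B$. Up to a constant, the objective defining $H_jg$ is $\|A^{1/2}f-A^{-1/2}T_jg\|^2$. Thus $A^{1/2}H_jA^{1/2}=\Pi(A-\mu_j)$. Since $(I-\Pi)A^{1/2}P_{\mathcal B}=0$,
$$A^{1/2}(I-H_j)A^{1/2}=(I-\Pi)A^{1/2}(I-P_{\mathcal B})A^{1/2}+\mu_j\Pi .$$
By (9) this has norm at most $26\mu_j$. For general $\lambda$, use $T_j+\lambda\preceq(\lambda/\mu_j)A$. The last claim follows from $\|(T_j+\lambda)^{-1}\|\le1/\lambda$. ∎

Write $e_j=n_j^{-1}\sum_{D_j}\epsilon K_x$ and $z_{j,k}=(T_j+\lambda_k)^{-1}e_j$, so that
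$$f_{j,k}=T_j(T_j+\lambda_k)^{-1}f_\rho+z_{j,k}.\tag{11}$$
We bound the noise by truncated Gaussian integration, following Spokoiny [9].

**Lemma 4.** *Condition on inputs and centers in $\Omega$. Fix $k\le K^*$ and put $A_j=T_j+\lambda_k$. Let $U_j$ be fixed operators with $\|A_j^{1/2}U_jA_j^{-1/2}\|\le a$. With probability at least $1-CN^{-5}$,*
$$\Big\|\sum_jw_jU_jz_{j,k}\Big\|_{\lambda_k}\le7a\gamma\Delta_k .$$

*Proof.* By (8), $V_j=(\sqrt2a)^{-1}(T+\lambda_k)^{1/2}U_jA_j^{-1/2}$ is a contraction. If sample $i$ belongs to $D_j$, put $v_i=N^{-1/2}V_jA_j^{-1/2}K_{x_i}$. The norm to be bounded equals $a\sqrt{2/N}\,\|S\|$, where $S=\sum_i\epsilon_iv_i$. Moreover,
$$\Sigma:=\sum_iv_i\otimes v_i=\sum_jw_jV_jT_jA_j^{-1}V_j^*\preceq I,\qquad\operatorname{Tr}\Sigma\le d_k,\qquad\|v_i\|\le\delta:=\log^{-3/2}N .$$
Comparing power series in Assumption 1 gives $Ee^{t\epsilon_i}\le e^{\gamma^2t^2/2}$ for $|t|\le1/M$.

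Let $g$ be an independent centered Gaussian vector on $\operatorname{span}\{v_i\}$ with covariance $I/(2\gamma^2)$. Let $G=\{h:\max_i|\langle h,v_i\rangle|\le1/M\}$. Completing the square gives
$$\Phi:=E_g\big[e^{\langle g,S\rangle}\mathbf 1_G(g)\big]=e^{\|S\|^2/(4\gamma^2)}\,P_g\big(g+S/(2\gamma^2)\in G\big).$$
Integrating over the noise first gives
$$E\Phi\le E_ge^{\gamma^2\langle\Sigma g,g\rangle/2}=\det(I-\Sigma/2)^{-1/2}\le e^{d_k/2}.$$
Also $\sum_l\langle v_l,v_i\rangle^2\le\delta^2$, so $E\exp(\pm\langle S,v_i\rangle/(M\delta))\le e^{\gamma^2/(2M^2)}$. By Markov's inequality, with probability at least $1-CN^{-5}$,
$$\Phi\le N^5e^{d_k/2}\qquad\text{and}\qquad\max_i|\langle S,v_i\rangle|\le6M\delta\log N .$$
Both $\delta\log N$ and $E_g\max_i|\langle g,v_i\rangle|\le C\delta\sqrt{\log N}$ tend to zero. On this event the Gaussian probability in $\Phi$ is therefore at least $\frac12$, and
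$$\|S\|^2\le4\gamma^2(\log2+5\log N+d_k/2)\le24\gamma^2N\Delta_k^2 .$$
Since $\sqrt{48}<7$, the lemma follows. ∎

**Proposition 1.** *There is an event $\mathcal E\subset\Omega$ of probability at least $1-CN^{-4}$ on which, for all $j$,*
$$\|\bar f_k-f_\rho\|_{\lambda_k}\le C(\lambda_k^r+\Delta_k)\qquad(1\le k\le K^*),\tag{12}$$
$$\|\bar f_k-F_k\|_{\lambda_0}\le C(\lambda_0^r+\Delta_k)\qquad(1\le k\le k_0),\tag{13}$$
$$\|(T_j+\lambda_k)^{1/2}(F_k-F_{k-1})\|\le b\lambda_{k-1}(C\lambda_k^r+240\gamma\Delta_k)\qquad(2\le k\le K^*).\tag{14}$$

*Proof.* The resolvent identity gives
$$f_{i,k}-f_{i,k-1}=b\lambda_{k-1}\lambda_k(T_i+\lambda_{k-1})^{-1}f_{i,k}.$$
So $\bar f_k$, $\bar f_k-F_k$ and $(F_k-F_{k-1})/(b\lambda_{k-1})$ all have the form $\sum_iw_iU_if_{i,k}$, with
$$U_i=I,\qquad U_i=I-H_i,\qquad U_i=H_i\lambda_k(T_i+\lambda_{k-1})^{-1},$$
respectively. By Lemma 3, all three satisfy the hypothesis of Lemma 4 with $a=27$. Let $\mathcal E$ be the part of $\Omega$ on which its conclusion holds for these choices and all $k$. The noise terms from (11) then have $\lambda_k$-norm at most $189\gamma\Delta_k$. The same bound holds in the $\lambda_0$-norm when $k\le k_0$.

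For the noise-free terms, put $A_i=T_i+\lambda_k$. By (8) and Assumption 2,
$$\|A_i^{-1/2}f_\rho\|\le\sqrt2\,\|(T+\lambda_k)^{-1/2}T^{r-1/2}u\|\le C\lambda_k^{r-1}.$$
Together with (8) and Lemma 3, this gives in turn
$$\|\lambda_kA_i^{-1}f_\rho\|_{\lambda_k}\le C\lambda_k^r,\tag{15}$$
$$\|(I-H_i)T_iA_i^{-1}f_\rho\|_{\lambda_0}\le C\lambda_0\|(T_i+\lambda_0)^{-1/2}f_\rho\|\le C\lambda_0^r,\tag{16}$$
$$\|H_i\lambda_k(T_i+\lambda_{k-1})^{-1}T_iA_i^{-1}f_\rho\|_{\lambda_k}\le C\lambda_k\|A_i^{-1/2}f_\rho\|\le C\lambda_k^r .$$
Average these over $i$. For (14), use (8) once more and note that $189\sqrt{3/2}<240$. ∎

### 4.2 Generalization error analysis on under-estimated agents

**Proposition 2.** *On $\mathcal E$, suppose that (1) holds for some agent at an index $k\ge k_0$. Then*
$$\|\bar f_k-f_\rho\|_{\lambda_k}\le C\lambda_k^r+C\sqrt{(\log N)/N}.$$
*The last term can be omitted if $\max\{\theta,\mathcal N(\lambda_0)\}\ge\log N$.*

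*Proof.* Since $\sqrt{C_{LP}}\ge1200\,b\gamma$, (1) and (14) give
$$5\overline W_k^{1/2}\le C\lambda_k^r+\Delta_k .$$
By (7), $\Delta_k\le\overline W_k^{1/2}+\sqrt{(\log N)/N}$. Hence $\Delta_k\le C\lambda_k^r+C\sqrt{(\log N)/N}$.

Under the extra hypothesis, (7), (10) and $\mathcal N(\lambda_k)\ge\mathcal N(\lambda_0)$ give $N\overline W_k\ge\frac14\log N$. Then $\Delta_k\le2\overline W_k^{1/2}$, and so $\Delta_k\le C\lambda_k^r$. In both cases (12) finishes the proof. ∎

### 4.3 Generalization error analysis on over-estimated agents

Put $\tau=\lambda_0^r+N^{-1/2}\log^{3/2}N$.

**Proposition 3.** *On $\mathcal E$, let $1\le k\le k_0$, and suppose that for some agent (1) fails at every index in $(k,k_0]$. Then $\|\bar f_k-f_\rho\|_{\lambda_0}\le C\tau$. If $k=1$, then also $\|f_\rho\|_\rho\le C\tau$.*

*Proof.* For $k<l\le k_0$, the failure of (1), with (7) and (8), gives
$$\|F_l-F_{l-1}\|_{\lambda_0}\le C\overline W_l^{1/2}/l\le C\Delta_l/l.\tag{17}$$
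By (10), $\Delta_l\le CN^{-1/2}(l^{s/2}+\sqrt{\log N})$. Since $N^{-1/2}k_0^{s/2}\le C\lambda_0^r$, both $\max_{l\le k_0}\Delta_l$ and $\sum_{l\le k_0}\Delta_l/l$ are at most $C\tau$. Now write
$$\bar f_k-f_\rho=(\bar f_k-F_k)-\sum_{l=k+1}^{k_0}(F_l-F_{l-1})+(F_{k_0}-\bar f_{k_0})+(\bar f_{k_0}-f_\rho).$$
The first claim follows from (12), (13) and (17).

Let $k=1$. Put $Q=\sum_iw_i\lambda_1(T_i+\lambda_1)^{-1}$ and $g=Qf_\rho$. Then $g=f_\rho-\bar f_1+\sum_iw_iz_{i,1}$, so $\|g\|_{\lambda_0}\le C\tau$. We have $cI\preceq Q\preceq I$ and
$$I-Q\preceq b\sum_iw_iT_i\preceq2b(T+\lambda_0).$$
Therefore
$$\|f_\rho-g\|=\|Q^{-1}(I-Q)g\|\le C\|(I-Q)^{1/2}g\|\le C\tau .$$
Since $\|\cdot\|_\rho\le\kappa\|\cdot\|$, the second claim follows. ∎

### 4.4 Proof of Theorem 1 for $s>0$

By (5) and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $C/N$ to either risk. By convexity, it suffices to bound each $\bar f_{k_j^*}-f_\rho$ on $\mathcal E$.

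If the default is taken on $\mathcal E$, Proposition 3 gives
$$\|f_\rho\|_\rho\le C\tau<N^{-r/(2r+s)}\log^2N .$$
By (B), the default is then $1$, which is less than $k_0$. So (1) holds at $k_j^*$ whenever $k_j^*\ge k_0$.

Write $k=k_j^*$. Since $s>0$, we have $\tau\le C\lambda_0^r$. If $k<k_0$, Proposition 3 gives
$$\|\bar f_k-f_\rho\|_\rho\le C\lambda_0^r,\qquad\|\bar f_k-f_\rho\|\le C\lambda_0^{r-1/2}.$$
If $k\ge k_0$, then $\lambda_k\le\lambda_0$, and Proposition 2 gives
$$\|\bar f_k-f_\rho\|_\rho\le C\lambda_0^r,\qquad\|\bar f_k-f_\rho\|\le C\lambda_0^{r-1/2}+C\sqrt{\frac{\log N}{N\lambda_k}} .$$
The last term is bounded by (6), which suffices when $r=\frac12$. It is absent under the other alternative in (C). As $\lambda_0\asymp N^{-1/(2r+s)}$, we obtain (3) and (4). ∎

### 4.5 The endpoint $s=0$

The capacity assumption in [5] is formulated for $s>0$, but the theorem there also lists $s=0$, so we treat this case too. The preceding argument loses logarithms here, and we remove them using finite rank.

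Now $\theta=1$ and $\lambda_0^r\asymp N^{-1/2}$. The range of $T$ has dimension $d\le C_0$. It contains $f_\rho$ and, almost surely, every sampled $K_x$. Thus $d_k\le d$ and $\overline W_k\le C/N$.

Put $\eta=\log^{-1/2}N$. By Lemma 1 and (6), we may add to $\Omega$ the bounds
$$\|(T+\lambda_k)^{-1/2}(T-T_i)(T+\lambda_k)^{-1/2}\|\le\eta\qquad(i\le m,\ k\le K^*).\tag{18}$$

*Noise.* We have $z_{i,k}=(T+\lambda_k)^{-1}e_i+U_iz_{i,k}$, where $U_i=(T+\lambda_k)^{-1}(T-T_i)$. Lemma 4 applies with $a=2\eta$, and we add its conclusions to $\mathcal E$. With $e=\sum_iw_ie_i$, this gives
$$\Big\|\sum_iw_iz_{i,k}\Big\|_{\lambda_k}\le\|T^{-1/2}e\|+CN^{-1/2},\qquad E\|T^{-1/2}e\|^2\le\gamma^2d/N .$$

Let $R_k=\sum_iw_i(I-H_i)z_{i,k}$. By (8) and Lemma 3 at $\lambda=\mu_i$, the operator
$$(T+\lambda_k)^{1/2}(I-H_i)(T_i+\lambda_k)^{-1}T_i^{1/2}$$
has norm at most $C\sqrt{\mu_i/\lambda_k}\le C/\log N$. Its rank is at most $d$. Independence of the noise therefore gives $E[\mathbf 1_\Omega\|R_k\|_{\lambda_k}^2]\le C/(N\log^2N)$. Hence
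$$\zeta^2:=N^{-1}+\|T^{-1/2}e\|^2+\sum_{k=2^p\le k_0}\|R_k\|_{\lambda_k}^2$$
satisfies $E[\mathbf 1_{\mathcal E}\zeta^2]\le C/N$.

It remains to show $\|\bar f_{k^*}-f_\rho\|_\rho\le C\zeta$ on $\mathcal E$, where $k^*=k_j^*$. For $k^*\ge k_0$ this follows from (15).

*Bias.* Let $k^*<k_0$. Put $B_k=(I+bkT)^{-1}f_\rho$ and $\beta=\|B_{k^*}\|_{\lambda_0}$. We have
$$\lambda_k(T_i+\lambda_k)^{-1}f_\rho-B_k=(T_i+\lambda_k)^{-1}(T-T_i)B_k .$$
For $k^*\le k\le k_0$, this has $\lambda_0$-norm at most $2\eta\beta$, by (8) and (18). Consequently
$$\|\bar f_k-f_\rho+B_k\|_{\lambda_0}\le C(\zeta+\eta\beta).\tag{19}$$
By (16), the same holds with $F_k$ in place of $\bar f_k$ when $k$ is a power of two. The first inequality in (17) gives $\|F_{2k}-F_k\|_{\lambda_0}\le CN^{-1/2}$ for $k^*\le k\le k_0/2$. So, for powers of two in this range,
$$\|B_k-B_{2k}\|_{\lambda_0}\le C(\zeta+\eta\beta).\tag{20}$$
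This also holds for $k>k_0/2$, since then $\|B_{2k}\|_{\lambda_0}\le\|B_k\|_{\lambda_0}\le2\|B_{k_0}\|_{\lambda_0}\le C\lambda_0^r$.

For a positive eigenvalue $\sigma$ of $T$, let $k$ be the least power of two that is at least $\max\{k^*,1/(b\sigma)\}$. Then
$$\frac1{1+bk\sigma}-\frac1{1+2bk\sigma}\ge\frac1{6bk\sigma}\ge\frac1{12(1+bk^*\sigma)} .$$
Applying (20) to each of the $d$ eigencoordinates yields $\beta\le C\sqrt d\,(\zeta+\eta\beta)$. Since $\eta\to0$, we get $\beta\le C\zeta$. Now (19), convexity and (5) prove (3).

For $s=0$, conditions (C) and (2) force $N$ to be bounded, so (5) gives (4). Finally, $\|f\|^2\le\|f\|_\rho^2/\sigma_{\min}$ on $\operatorname{ran}T$, where $\sigma_{\min}$ is the least positive eigenvalue. This proves the last assertion of the theorem. ∎

### 4.6 The added hypotheses cannot be deleted

In all three examples, $\mathcal X=[0,1]$, $\nu$ is uniform, $L=N$, and
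$$m=b=\theta=\kappa=r=s=C_0=1 .$$
Condition (2) holds for large $N$, and the rates in question are $N^{-2/3}$ and $N^{-1/3}$. The kernels vary with $N$, while every quantity on which the constant may depend, here or in [5], stays fixed. Write $\lambda=1/K^*\asymp N^{-1}\log^3N$.

**Example 1: (3) fails without (B).** Take default $K^*$, uniform $\rho_X$, and
$$K(x,x')=\frac1{K^*}\sum_{l=1}^{K^*}\cos2\pi l(x-x').$$
Then $T=(\lambda/2)I$ on a space of dimension $2K^*$. Let $y=\pm1/\log N$ with fair signs independent of $x$. Thus $f_\rho=0$, and we may take $M=1$ and $\gamma=2$.

Apply Proposition 1 to the rescaled outputs $\pm1$. There is no noise-free term in (14), and $\Delta_k^2\le\overline W_k\log N$. Scaling back, on $\mathcal E$ the left side of (1) is at most $C\lambda_{k-1}^2\overline W_k/\log N$. So (1) never holds there, and $\hat f=\bar f_{K^*}$.

The proof of Lemma 2 gives $\lambda/5\preceq T_1\preceq\lambda$ on $\Omega$. For such inputs, the conditional $L^2$ risk of $\bar f_{K^*}$ is
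$$\frac{\operatorname{Tr}[TT_1(T_1+\lambda)^{-2}]}{N\log^2N}\ge\frac{cK^*}{N\log^2N}.$$
By (5), the complement of $\mathcal E$ accounts for at most $C/N$. Hence $E\|\hat f-f_\rho\|_\rho^2\ge c\log^{-5}N$.

**Example 2: (4) fails without (C), for either default.** Take uniform $\rho_X$ and $K(x,x')=\phi(x)\phi(x')$, where $\phi(x)=x^{(K^*-1)/2}$. Let $y$ be standard normal and independent of $x$. Then $f_\rho=0$, the space $\mathcal H_K$ is one-dimensional, and $T=\lambda$. Moreover,
$$H_1=\frac{T_1}{T_1+\mu_1},\qquad \bar f_k=\frac{Z\sqrt{T_1/N}}{T_1+\lambda_k}\,\phi,$$
where $Z$ is standard normal and independent of the inputs.

Since $\operatorname{Var}T_1\le\lambda/N$, we have $|T_1/\lambda-1|\le1/\log N$ with probability tending to one. On this event, (1) at $k=K^*$ reads
$$(1+o(1))Z^2/8\ge C_{LP}.$$
It therefore holds when $Z^2\ge9C_{LP}$, which has a fixed positive probability. In that case $\|\hat f\|^2=(1+o(1))Z^2/(4N\lambda)$. Hence $E\|\hat f-f_\rho\|^2\ge c\log^{-3}N$.

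The same example works for every $r\in(\frac12,1]$ and $s\in[0,1]$. In particular, the dependence on $\sigma_{\min}$ at $s=0$ cannot be removed.

**Example 3: (3) fails without (A).** Take default $1$, $\rho_X=\delta_0$ and $y=1$. Let $K(x,x')=\phi(x)\phi(x')$ with $\phi(x)=\max\{1-N^2x,0\}$. Then $T=T_1=1$ and $f_\rho=\phi$.

With probability at least $1-1/N$, every center lies where $\phi$ vanishes. Then $F_k=0$ for all $k$, the default is taken, and $\hat f=\phi/2$. Hence $E\|\hat f-f_\rho\|_\rho^2\ge(1-1/N)/4$.
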